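# Particle Dynamic Programming: Sharp Almost Sure Rates, Uniformly in the Time Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramadan et al. established almost sure convergence of dynamic programming over a Monte Carlo grid, for a fixed system with additive noise and without a rate. This paper determines the rate of the same algorithm, for Gaussian and other smooth symmetric log-concave noise on a convex state space. Let $T$ be the horizon, $n$ the number of particles per noise volume, and $\kappa$ the largest one-step drift in units of the noise. Up to logarithms, the uniform error relative to the cost scale is at most $\sqrt{(1+T\min\{\kappa^2,1\})/n}$. Neither the dynamics nor the costs need be continuous in the state. For a sampled continuous-time system, $T\kappa^2$ stays bounded as the time step $h$ shrinks. In dimension $d$, about $h^{-d/2}$ particles therefore suffice, whereas the usual square-root dependence on the horizon would call for $h^{-d/2-1}$. For Gaussian noise and $\kappa\le1$, the computed feedback law attains the same rate on the true system. An example shows that the rate is sharp up to logarithms.

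## I. Introduction

Many stochastic control models, in robotics and finance alike, are obtained by sampling a continuous-time plant. A shorter sampling period gives a more faithful model, but it narrows the noise and multiplies the number of stages. Both effects make Dynamic Programming (DP) more expensive.

Random grids are a convenient way to carry out DP. Rust [1] introduced the self-approximating scheme on $N$ uniform particles and proved an $N^{-1/2}$ error bound, and Kristensen et al. [2] obtained limit distributions. Ramadan, Al-Tawaha, Shouman, Atallah and Jin [3] allow a general sampling density and give almost sure convergence for additive noise.

For the related weighted mesh methods, the error bounds of [4], [5], relative to the cost scale, grow linearly in the number of stages. For a diffusion with time step $h$, the bound of [4] requires $N\gg h^{-d/2-2}$. In finite models with $n$ independent simulations per state and input, the relative error $\sqrt{T/n}$ is minimax optimal, with $T$ the effective horizon [6], [7]. Even this dependence would require $N\gg h^{-d/2-1}$. The recent planning bounds of [8] concern the accuracy exponent at a fixed discount factor.

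This paper shows that the algorithm of [3], unchanged, does better. With a cost scale $B$ and a logarithmic factor $L$, both defined below, with high probability and almost surely for all large $N$,

$$\max_k\sup_x|\tilde V^N_k(x)-V_k(x)|\le CB\sqrt{\frac{L\,(L^3+T\min\{\kappa^2,1\})}{n}}.\tag{1}$$

We also bound the loss of the computed feedback law and prove a matching lower bound. The gain comes from reusing one set of particles at all states and times. Without drift, the particles then carry a reversible Markov chain, and the one-step errors largely cancel along its paths.

The closest results of this type concern graph Laplacians. With bandwidth $\sigma$, pointwise consistency holds when $N\sigma^{d+2}\gg\log N$ [9], but variational and homogenization methods reach much sparser clouds [10], [11]. Those works treat linear self-adjoint problems. Here the equation is nonlinear, and the controller can adapt to the sampling errors. Our proof borrows the total variance argument of [6], the use of entropy dissipation that goes back to Nash [12], and the treatment of errors in divergence form familiar from [11], [13].

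Sections II and III prove the rates. Section IV removes the regularity assumptions from the qualitative convergence result of [3]. Section V gives two examples, the second of which is the lower bound.

## II. Finite-Horizon

Consider minimizing $\mathbf E\{\sum_{k<T}\ell_k(x_k,u_k)+\ell_T(x_T)\}$ over feedback laws, subject to

$$x_{k+1}=f(x_k,u_k)+w_k,\qquad x_k\in\mathbb X\subset\mathbb R^d,\quad u_k\in U(x_k),\tag{2}$$

where the noise has density $\mathcal W$. As suggested in [3, Remark 1], the law of $x_{k+1}$ is truncated to $\mathbb X$ and renormalized. For a measure $\eta$ on $\mathbb X$, define

$$P_\eta v(z)=\frac{\int\mathcal W(y-z)v(y)\,\eta(dy)}{\int\mathcal W(y-z)\,\eta(dy)},\tag{3}$$

$$V_T^\eta=\ell_T,\qquad V_k^\eta(x)=\min_{u\in U(x)}\{\ell_k(x,u)+P_\eta V_{k+1}^\eta(f(x,u))\}.\tag{4}$$

If $\mu$ is Lebesgue measure on $\mathbb X$, then $V_k=V_k^\mu$ is the true value function. Throughout, $\|\cdot\|$ is the supremum norm.

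**Assumption 1.**

1. $\mathcal W(w)$ is proportional to $G(w/\sigma)$, where $G=e^{-\phi}$. The function $\phi$ is even, convex and $C^2$, has bounded Hessian, and vanishes at $0$.
2. $\mathbb X$ is compact and convex. Every ball of radius $\sigma$ centered in $\mathbb X$ meets it in volume at least $\gamma\sigma^d$, with $\gamma>0$.
3. The sets $U(x)$ are nonempty, compact and measurable in $x$. The functions $f$ and $\ell_k$ are Borel in $x$ and continuous in $u$. The costs are bounded and nonnegative, and $\operatorname{dist}(f(x,u),\mathbb X)\le\sigma$.

**Remark 1.** Item 1 covers Gaussian and logistic noise. A fixed convex body satisfies item 2 with one $\gamma$ for all $\sigma\le1$. Item 3 provides Borel minimizers in (4), by the measurable maximum theorem.

**Algorithm 1** (Particle DP [3]).

1. Draw $\xi^1,\dots,\xi^N$ independently from a density $\mathcal X$ on $\mathbb X$. Let $\nu$ place mass $1/(N\mathcal X(\xi^j))$ at $\xi^j$.
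2. For $k=T,\dots,0$, evaluate $\tilde V_k^N=V_k^\nu$ at the particles by (4).
3. At any state $x$, apply a Borel minimizer of (4) with $\eta=\nu$.

Let $\tilde J(x)$ be the cost of this feedback law on the true system. For $\inf\mathcal X>0$ and a failure probability $p\in(0,1)$, put

$$n=N\sigma^d\inf\mathcal X,\qquad \kappa=\sup_{x,\,u\in U(x)}\frac{|f(x,u)-x|}{\sigma},\qquad L=\log\frac{eNT}{p}.$$

Let $B$ be any positive number with

$$B\ge\|\ell_T\|+T\max_{k<T}\|\ell_k\|+T\sum_{k\le T-2}\|\ell_{k+1}-\ell_k\|.$$

We now prove (1), stated formally as Theorem 1. We first show that the one-step error is nearly a discrete divergence, and then that such terms do not accumulate. The constants $c,C>0$ depend only on $d,\phi,\gamma$ and may change from line to line.

### A. Preliminaries

Rescale so that $\sigma=B=1$. Then $0\le V_k^\eta\le1$, and $\|\ell_k\|\le1/T$ for $k<T$. We may assume $n\ge1$, since (1) is otherwise trivial. As $N\mathcal X\ge n$, we have $\gamma\le\mu(\mathbb X)\le N/n$.

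For $0\le\theta\le1$, $a\in(0,1)$ and $|s|\le R$,

$$G(w)\le Ce^{-c|w|},\qquad G(\theta w)\ge G(w)^\theta,\qquad(1+|w|)^2G(w+s)\le C_{a,R}\,G(w)^{1-a}.\tag{5}$$

The first two inequalities follow from convexity and integrability. For the third, $\phi\ge0$ and the Hessian bound give $|\nabla\phi|^2\le C\phi$, so $\phi(w+s)\ge\phi(w)-CR\sqrt{\phi(w)}$. Also $|\nabla G|+|\nabla^2G|\le C(1+|w|)^2G$. Thus bounded shifts, quadratic factors and two derivatives each cost an arbitrarily small power of $G$.

Choose a maximal subset of $\mathbb X$ with mutual distances at least $2$, and partition $\mathbb X$ into its Voronoi *cells* $Q$, with centers $x_Q$. Each cell is convex, has diameter at most $4$, and satisfies $\gamma\le\mu(Q)\le C$. There are at most $CN$ cells. Write $Q^+$ and $\mathbb X^+$ for closed unit neighborhoods.

Call $\eta$ *regular* if $\mu(Q)/2\le\eta(Q)\le2\mu(Q)$ for every cell. In that case

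$$m_\eta(z)=\int G(y-z)\,\eta(dy)$$

lies in $[c,C]$ on $\mathbb X^+$, and $\int G(y-z)^a\eta(dy)\le C_a$ for every $a>0$. By (5), the transition density $p_\eta(y|z)=G(y-z)/m_\eta(z)$ satisfies

$$|\nabla_zp_\eta(y|z)|\le CG(y-z')^{7/8}\qquad(z\in\mathbb X^+,\ |z-z'|\le6).\tag{6}$$

Define the local oscillation of $v$, which is constant on cells, by

$$\omega[v](x)=T^{-2}+\sup_{x'\in Q,\ y\in\mathbb X}G(y-x')^{3/5}|v(y)-v(x')|,\qquad x\in Q.$$

Subtracting a constant from $v$ does not change $\nabla P_\eta v$. Hence (5) and (6) give

$$|P_\eta v(z)-v(x)|+|\nabla P_\eta v(z)|\le C\omega[v](x)\qquad(x\in Q,\ z\in Q^+).\tag{7}$$

### B. The one-step error

Call a bounded Borel function $v$ *$\delta$-resolved* if

$$\Big|\int_QH(y-z)(v(y)-a)^j\,(\nu-\mu)(dy)\Big|\le\delta\,\bar H\,\big(\sup_Q|v-a|+T^{-2}\big)^j\tag{8}$$

for all cells $Q$, all $z\in\mathbb X^+$, $a\in\mathbb R$, $j\in\{0,1,2\}$, and all $H\in\{1,G,G^{3/2},\partial_1G,\dots,\partial_dG\}$. Here $\bar H=\sup_{y\in Q^+}(|H|+|\nabla H|)(y-z)$.

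**Lemma 1.** Let $\mathcal F$ be a deterministic class of bounded Borel functions. Suppose that, on each cell, it contains an $(NT)^{-2}$-net in the supremum norm with at most $e^M$ elements, where $L\le M\le cn$. With probability at least $1-p/2$, the measure $\nu$ is regular and every member of $\mathcal F$ is $C\sqrt{M/n}$-resolved.

*Proof.* The integral $\int g\,d\nu$ is a sum of independent terms bounded by $\|g\|/n$. It has mean $\int g\,d\mu$ and variance at most $\|g\|_{L^2(\mu)}^2/n$. By Bernstein's inequality, with probability at least $1-2e^{-s}$,

$$\Big|\int g\,d(\nu-\mu)\Big|\le C\big(\|g\|_{L^2(\mu)}\sqrt{s/n}+\|g\|\,s/n\big).\tag{9}$$

By the binomial formula it suffices, at the price of a factor $9$, to prove (8) for $a=v(x_Q)$. Put $\delta_0=\sqrt{M/n}\ge cN^{-1/2}$, and fix a $\delta_0$-net of $\mathbb X^+$ with at most $CN^{1+d/2}$ points.

Apply (9) with $s=CM$ to the integrands of (8), with $z$ and $v$ in their nets. There are at most $CN^{2+d/2}e^M$ of them. So with probability at least $1-p/2$, each integral is at most $C\delta_0$ times the supremum of its integrand. The case $H=1$, $j=0$ gives regularity.

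Passing to arbitrary $z$ and $v$ changes the integrand by at most $C\delta_0\bar H(\sup_Q|v-a|+T^{-2})^j$. Since $\nu(Q)+\mu(Q)\le C$, this proves (8). ∎

For an antisymmetric function $\Phi$ on $\mathbb X^2$, define

$$\operatorname{div}_\eta\Phi(x)=m_\eta(x)^{-1}\int\Phi(x,y)\,\eta(dy).$$

The next lemma is symmetric in $\mu$ and $\nu$. This will let us treat the value function and the feedback law together.

**Lemma 2.** Let $\nu$ be regular, let $\{\eta,\zeta\}=\{\mu,\nu\}$, and let $v$ be $\delta$-resolved. Put $r=(P_\zeta-P_\eta)v$ and $\omega=\omega[v]$. For $x\in Q$ and $z\in Q^+$,

$$|r(z)|+|\nabla r(z)|\le C\delta\omega(x),\tag{10}$$

$$\Big|\int G(y-z)^{3/2}(v(y)-P_\eta v(z))^2\,(\nu-\mu)(dy)\Big|\le C\delta\omega(x)^2.\tag{11}$$

If $b=v-P_\eta v$ is also $\delta$-resolved, there is an antisymmetric $\Phi$ with

$$|\Phi(x,y)|\le C\delta\omega(x)G(y-x)^{1/3},\qquad|r(x)-\operatorname{div}_\zeta\Phi(x)|\le C\delta\big(\sup_Q|b|+T^{-2}\big).\tag{12}$$

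*Proof.* Let $y$ lie in a cell $Q'$. By (5) and (7), for $a=P_\eta v(z)$, and for $a=v(x')$ with any $x'\in Q$,

$$\sup_{Q'}|v-a|+T^{-2}\le C\omega(x)G(y-x)^{-0.61}.$$

On $Q'$ we have $\bar H\le CG(y-x)^{0.99}$ for $H=G$ or $\partial_iG$, and $\bar H\le CG(y-x)^{1.49}$ for $H=G^{3/2}$. Summing (8) over $Q'$ gives (11).

The same summation shows that $m_\nu-m_\mu$ and its gradient are $O(\delta)$. It also shows that $\int G(y-z)(v(y)-v(x))\eta(dy)$ and its gradient, both $O(\omega(x))$, change by $O(\delta\omega(x))$ when $\zeta$ replaces $\eta$. The quotient rule gives (10).

For (12), put

$$F(x,y)=G(y-x)(v(y)-v(x)),\qquad S(x,y)=G(y-x)b(x).$$

Then $F$ is antisymmetric, and

$$\int(F+S)(x,y)\,\eta(dy)=0,\qquad A(x):=\int(F+S)(x,y)\,\zeta(dy)=m_\zeta(x)r(x).$$

Let $F_{QQ'}$ and $S_{QQ'}$ be the integrals of $F$ and $S$ over $Q\times Q'$ against

$$\zeta\otimes\zeta-\eta\otimes\eta=\zeta\otimes(\zeta-\eta)+(\zeta-\eta)\otimes\eta.$$

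Thus $F_{QQ'}=-F_{Q'Q}$ and $\int_QA\,d\zeta=\sum_{Q'}(F_{QQ'}+S_{QQ'})$. With either variable fixed, $F$ and $S$ are multiples of integrands of the form (8). Hence, for $(x,y)\in Q\times Q'$,

$$|F_{QQ'}|\le C\delta\omega(x)G(y-x)^{1/3},\qquad|S_{QQ'}|\le C\delta\big(\sup_Q|b|+T^{-2}\big)G(y-x)^{1/3}.$$

On $Q\times Q'$ define

$$\Phi(x,y)=\frac{F_{QQ'}}{\zeta(Q)\zeta(Q')}+1_{\{Q=Q'\}}\frac{A(x)-A(y)}{\zeta(Q)}.$$

This function is antisymmetric and, using (10), satisfies the first bound in (12). The second follows from $\int\Phi(x,y)\zeta(dy)=A(x)-\zeta(Q)^{-1}\sum_{Q'}S_{QQ'}$. ∎

### C. Accumulation along trajectories

A *$\zeta$-chain* starts from a fixed state $X_t=x$ and follows Borel feedback laws $u_k$. It sets $Z_k=f(X_k,u_k(X_k))$ and draws $X_{k+1}$ from $p_\zeta(y|Z_k)\zeta(dy)$. In this subsection the particles are fixed, $\mathbf E$ refers to the chain, and unmarked sums run over $t<k<T$. Inside double integrals, $G$ stands for $G(y-x)$.

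**Lemma 3.** Let $\kappa\le1$ and let $\zeta$ be regular. For every $\zeta$-chain there are numbers $I_k\ge0$ with

$$\sum I_k\le C(L+\kappa^2(T-t))$$

and the following property. Let $0\le v\le1$, and let $\Phi$ be antisymmetric with $|\Phi(x,y)|\le\omega[v](x)G(y-x)^{1/3}$. Then, for $t<k<T$ and $s=\mathbf E\,\omega[v](X_k)^2$,

$$|\mathbf E\operatorname{div}_\zeta\Phi(X_k)|\le C\sqrt{I_ks},\qquad|\mathbf E\,(v\operatorname{div}_\zeta\Phi)(X_k)|\le C\sqrt{I_ks}+Cs.\tag{13}$$

*Proof. Step 1: entropy.* Since $G$ is even, both marginals of $\Pi(dx,dy)=G(y-x)\zeta(dx)\zeta(dy)$ equal $\pi=m_\zeta\zeta$. For $k>t$, the state $X_k$ has a density $\rho_k\in(0,C]$ with respect to $\pi$. By Jensen's inequality,

$$-CL\le-\log\pi(\mathbb X)\le\mathbf E\log\rho_k(X_k)\le C.$$

Let $q$ be the law of $(X_k,X_{k+1})$, and consider the probability measures $q'=\rho_k(x)\Pi$ and $q''=\rho_{k+1}(y)\Pi$. By (6), the $\chi^2$-divergence of $p_\zeta(\cdot|z)$ from $p_\zeta(\cdot|x)$ is at most $C\kappa^2$ when $|z-x|\le\kappa$. Therefore $\mathrm{KL}(q\|q')\le C\kappa^2$. Moreover,

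$$\mathrm{KL}(q\|q'')=\mathrm{KL}(q\|q')+\mathbf E\log\rho_k(X_k)-\mathbf E\log\rho_{k+1}(X_{k+1}).$$

Squared Hellinger distance is at most relative entropy, so

$$I_k:=\iint\big(\sqrt{\rho_k(x)}-\sqrt{\rho_{k+1}(y)}\big)^2d\Pi\le2\,\mathrm{KL}(q\|q')+2\,\mathrm{KL}(q\|q'').$$

The entropy terms telescope, which proves the bound on $\sum I_k$.

*Step 2: heavier tails.* For any bounded $g,g'$,

$$\iint G^{1/3}(g(x)-g(y))^2\,d\zeta\,d\zeta\le C\iint G\,(g(x)-g'(y))^2\,d\zeta\,d\zeta.\tag{14}$$

To see this, take cells $Q,Q'$ and put $j=\lceil|x_Q-x_{Q'}|\rceil+1$. Let $Q=Q_0,\dots,Q_{2j}=Q'$ be the cells containing $2j+1$ equally spaced points of the segment $[x_Q,x_{Q'}]$. Then $G\ge c$ on each $Q_i\times Q_{i+1}$.

Draw independent points $y_i$ from $\zeta$ normalized on $Q_i$. Telescope $g(y_0)-g(y_{2j})$ through $g'(y_1),g(y_2),g'(y_3),\dots$. By Cauchy–Schwarz,

$$\iint_{Q\times Q'}(g(x)-g(y))^2\,d\zeta\,d\zeta\le Cj^2\iint_{|x-x_Q|\le j+4}G\,(g(x)-g'(y))^2\,d\zeta\,d\zeta.$$

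For given $x$ and $j$, at most $Cj^{2d}$ pairs of cells contribute on the right. Also $G^{1/3}\le Ce^{-cj}$ on $Q\times Q'$. Summing over the pairs proves (14).

*Step 3: summation by parts.* Put $g=\sqrt{\rho_k}$ and $\omega=\omega[v]$. For $\psi=1$ or $\psi=v$, antisymmetry gives

$$\begin{aligned}\mathbf E(\psi\operatorname{div}_\zeta\Phi)(X_k)={}&\iint g(x)(g(x)-g(y))\psi(x)\Phi\,d\zeta\,d\zeta\\&+\tfrac12\iint g(x)g(y)(\psi(x)-\psi(y))\Phi\,d\zeta\,d\zeta.\end{aligned}$$

The first term is $O(\sqrt{I_ks})$, by Cauchy–Schwarz and (14) with $g'=\sqrt{\rho_{k+1}}$. The second vanishes if $\psi=1$.

For $\psi=v$, pass through the midpoint of $[x,y]$ and use (5) to get $|v(x)-v(y)|\le(\omega(x)+\omega(y))G^{-3/10}$. Antisymmetry gives $|\Phi|\le\min\{\omega(x),\omega(y)\}G^{1/3}$. The second term is therefore bounded in absolute value by

$$\iint(g\omega)(x)\,(g\omega)(y)\,G^{1/30}\,d\zeta\,d\zeta\le Cs.\qquad∎$$

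To use (13) we need the total oscillation of the value function along the chain. For regular $\eta,\zeta$ and a $\zeta$-chain, write

$$\omega_k=\omega[V^\eta_{k+1}],\qquad r_k=(P_\zeta-P_\eta)V_{k+1}^\eta,\qquad b_k=V_{k+1}^\eta-P_\eta V_{k+1}^\eta,$$

$$a_k=P_\eta V_{k+1}^\eta(Z_k),\qquad\mathcal S=\sum\mathbf E\,\omega_k(X_k)^2,$$

$$\Gamma_k(z)=\int G(y-z)^{3/2}\big(V_{k+1}^\eta(y)-P_\eta V_{k+1}^\eta(z)\big)^2\eta(dy).$$

**Lemma 4.** For every $\kappa$,

$$\sum\mathbf E\big(V_{k+1}^\eta(X_{k+1})-a_k\big)^2\le3-2\sum\mathbf E\,a_kr_k(Z_k).\tag{15}$$

If $\kappa\le1$, then also

$$\mathcal S\le C+C\sum\mathbf E\,\Gamma_k(Z_k).\tag{16}$$

*Proof.* Given $X_k$, the mean of $V_{k+1}^\eta(X_{k+1})$ is $a_k+r_k(Z_k)$. The $k$th term on the left of (15) thus equals

$$\mathbf E\,V_{k+1}^\eta(X_{k+1})^2-\mathbf E\,a_k^2-2\,\mathbf E\,a_kr_k(Z_k).$$

By (4), $V_k^\eta(X_k)\le a_k+1/T$, so $a_k^2\ge V_k^\eta(X_k)^2-2/T$. Telescoping gives (15).

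For (16), first note that (6) and Cauchy–Schwarz give

$$|\nabla P_\eta V^\eta_{k+2}(z)|^2\le C\,\Gamma_{k+1}(z')\qquad(z,z'\in\mathbb X^+,\ |z-z'|\le6).$$

Let $k\le T-2$, $x,x'\in Q$ and $y\in\mathbb X$. By (4) and the mean value theorem,

$$|V_{k+1}^\eta(y)-V_{k+1}^\eta(x')|\le1/T+(|y-x'|+2)\,|\nabla P_\eta V_{k+2}^\eta(z)|,$$

where $z$ is within distance $1$ of some point $w\in[x',y]$.

Given $X_k=x$, the next state falls in the cell of $w$ with probability at least $cG(w-x')^{1.1}\ge cG(y-x')^{1.1}$, by (5). On that event $|Z_{k+1}-z|\le6$. Therefore

$$|\nabla P_\eta V_{k+2}^\eta(z)|^2\le CG(y-x')^{-1.1}\,\mathbf E[\Gamma_{k+1}(Z_{k+1})\mid X_k=x].$$

The weight $G(y-x')^{6/5}$ in $\omega_k^2$ absorbs both factors that depend on $y$. Hence

$$\omega_k(x)^2\le CT^{-2}+C\,\mathbf E[\Gamma_{k+1}(Z_{k+1})\mid X_k=x].$$

Sum over $k$ and use $\omega_{T-1}\le2$. ∎

The remainder in (12) is governed by the variation of the value function in time. Indeed, put $\Delta_k=V_k^\eta-V_{k+1}^\eta$. For $\kappa\le1$, (4) and (7) give

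$$|\Delta_k+b_k|=|V_k^\eta-P_\eta V_{k+1}^\eta|\le1/T+C\kappa\omega_k.\tag{17}$$

**Lemma 5.** If $\kappa\le1$ and $\eta$ is regular, then $\sum_{k=0}^{T-1}\|\Delta_k\|\le C\sqrt{L^3+T\kappa^2}$.

*Proof.* Consider an $\eta$-chain started at time $t$, and put $j=T-t$. Here $r_k=0$, and $\mathbf E\Gamma_k(Z_k)$ is at most $C$ times the $k$th term on the left of (15). Lemma 4 gives $\mathcal S\le C$.

We have $-b_k=\operatorname{div}_\eta F$ with $F(x,y)=G(y-x)(V^\eta_{k+1}(y)-V^\eta_{k+1}(x))$, and $|F|\le\omega_k(x)G^{1/3}$. By (13), (17) and Cauchy–Schwarz,

$$\Big|\sum\mathbf E\,\Delta_k(X_k)\Big|\le C\sqrt{L+\kappa^2j}.$$

If $k\le T-2$ and $u$ attains $V_{k+1}^\eta(x)$, then

$$\Delta_k(x)\le\|\ell_k-\ell_{k+1}\|+P_\eta\Delta_{k+1}(f(x,u)).$$

For the chain that uses these inputs, $\Delta_t(x)\le1/T+\mathbf E\Delta_k(X_k)$ whenever $t<k<T$. The inputs attaining $V_k^\eta(x)$ give the reverse inequality, with $-1/T$.

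Averaging over $k$ yields $\|\Delta_t\|\le C\sqrt{L+\kappa^2j}/j$ for $j\ge2$. This bound is trivial for $j=1$. Sum over $j\le T$ and use $\sum_{j\le T}1/j\le L$. ∎

We can now bound the accumulated error. The bound is deterministic, so it holds for feedback laws that depend on the particles.

**Proposition 1.** Let $\kappa\le1$, let $\nu$ be regular, and let $\{\eta,\zeta\}=\{\mu,\nu\}$. Suppose that all $V_{k+1}^\eta$ and $b_k$ are $\delta$-resolved, and that $\varepsilon:=\delta\sqrt{L^3+T\kappa^2}\le c$. Then every $\zeta$-chain satisfies

$$\Big|\sum_{k=t}^{T-1}\mathbf E\,r_k(Z_k)\Big|\le C\varepsilon.\tag{18}$$

*Proof.* By (10), (12) and (17),

$$\big|r_k(Z_k)-\operatorname{div}_\zeta\Phi_k(X_k)\big|\le C\delta\big(\kappa\omega_k(X_k)+\|\Delta_k\|+1/T\big),$$

where $|\Phi_k(x,y)|\le C\delta\omega_k(x)G^{1/3}$. Lemmas 3 and 5 and Cauchy–Schwarz give

$$\Big|\sum\mathbf E\,r_k(Z_k)\Big|\le C\varepsilon(1+\sqrt{\mathcal S}).\tag{19}$$

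By (7) and (10), $|(a_k-V_{k+1}^\eta(X_k))\,r_k(Z_k)|\le C\delta\omega_k(X_k)^2$. Repeating the last step with the second inequality of (13) therefore gives

$$\Big|\sum\mathbf E\,a_kr_k(Z_k)\Big|\le C\varepsilon(1+\sqrt{\mathcal S})+C\delta\mathcal S.$$

By (11),

$$\mathbf E\,\Gamma_k(Z_k)\le C\,\mathbf E\big(V_{k+1}^\eta(X_{k+1})-a_k\big)^2+C\delta\,\mathbf E\,\omega_k(X_k)^2.$$

Lemma 4 now yields $\mathcal S\le C+C\varepsilon(1+\sqrt{\mathcal S})+C\delta\mathcal S$. Since $\mathcal S$ is finite and $\delta\le\varepsilon\le c$, we obtain $\mathcal S\le C$. Insert this in (19). The remaining term $k=t$ is $O(\delta)$ by (10). ∎

### D. Convergence of the value function and the feedback law

For the feedback law we take $\eta=\nu$, so the functions to be resolved are random. The classical covering argument for analytic functions [14] handles them.

**Lemma 6.** Let the noise be Gaussian, and let $\mathcal G=\{P_\eta v:\eta\text{ regular},\ \|v\|\le1\}$. On each $Q^+$, the class $\mathcal G$ contains an $e^{-3L}$-net with at most $\exp(CL^{d+1})$ elements.

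*Proof.* Let $\Sigma$ be the covariance, and let $Y$ have law $p_\eta(y|z)\eta(dy)$. Then

$$P_\eta v(z+s)=\frac{\mathbf E\,v(Y)e^{s^\top\Sigma^{-1}(Y-z)}}{\mathbf E\,e^{s^\top\Sigma^{-1}(Y-z)}}.$$

By regularity, $Y-z$ has Gaussian tails, uniformly in $\eta$ and $z\in\mathbb X^+$. For complex $|s|\le c$, the denominator is thus within $1/2$ of $1$, and the ratio is holomorphic and bounded by $C$.

By Cauchy's estimates, its Taylor polynomial of degree $CL$ has error at most $e^{-3L}/4$ on a smaller ball of fixed radius. Rounding each of the at most $CL^d$ coefficients to one of $e^{CL}$ values adds at most the same error. Cover $Q^+$ by $C$ such balls, and keep one member of $\mathcal G$ for each list of rounded coefficients that occurs. ∎

**Theorem 1.** Under Assumption 1, the following hold with probability at least $1-p$, where $C$ depends only on $d,\phi,\gamma$.

(a) For every $\kappa$,

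$$\max_k\|\tilde V_k^N-V_k\|\le CB\sqrt{\frac{L\,(L^3+T\min\{\kappa^2,1\})}{n}}.$$

(b) If the noise is Gaussian and $\kappa\le1$, then

$$\|\tilde J-V_0\|\le CB\sqrt{\frac{L^{d+1}(L^3+T\kappa^2)}{n}}.$$

With $p=N^{-2}$, these bounds hold almost surely for all large $N$. All data other than $d,\phi,\gamma$ may vary with $N$.

*Proof.* After rescaling, all total costs lie in $[0,1]$. So we may assume that the square root in the bound being proved is below a small constant.

Let $J_t(x)$ be the expected cost of a $\zeta$-chain. Telescoping gives

$$J_t(x)-V_t^\eta(x)=\sum_{k=t}^{T-1}\mathbf E\,r_k(Z_k)+\sum_{k=t}^{T-1}\mathbf E\big[\ell_k(X_k,u_k)+a_k-V_k^\eta(X_k)\big].$$

The last sum is nonnegative, and it vanishes for the feedback law that is optimal for $\eta$. Hence (18) has two consequences: $\|V_t^\zeta-V_t^\eta\|\le C\varepsilon$, and the law optimal for $\eta$ is $2C\varepsilon$-optimal for $\zeta$. It remains to establish (18) in each case.

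*Part (a), $\kappa\le1$.* Take $\eta=\mu$. Apply Lemma 1 with $M=L$ to the $2T$ deterministic functions $V_{k+1}$ and $b_k$, and then apply Proposition 1.

*Part (b).* Take $\eta=\nu$. Let $\mathcal F$ consist of the functions

$$\ell_T-g'\qquad\text{and}\qquad\min_u\{\ell_k(\cdot,u)+g(f(\cdot,u))\}-g',\qquad g,g'\in\mathcal G,\ k<T.$$

On a cell $Q$, they depend nonexpansively on the restrictions of $g$ and $g'$ to $Q^+$. By Lemma 6, Lemma 1 applies with $M=CL^{d+1}$. When $\nu$ is regular, $\mathcal F$ contains every $V_{k+1}^\nu$ and $b_k$, so Proposition 1 applies.

*Part (a), $\kappa>1$.* Here the argument of [6] suffices. Take $\eta=\mu$ and $\delta=\sqrt{L/n}$. By Lemma 1, $\nu$ is regular with probability at least $1-p/2$. For given $k$ and $z$, put

$$v=V_{k+1}-P_\mu V_{k+1}(z),\qquad s_\mu^2=P_\mu(v^2)(z),\qquad s_\nu^2=P_\nu(v^2)(z).$$

Apply (9) to $G(\cdot-z)v$ and $G(\cdot-z)v^2$, whose $L^2(\mu)$ norms are at most $Cs_\mu$. Outside a further event of probability $p/2$, for all $k$ and all $z$ in a $\delta^2$-net of $\mathbb X^+$,

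$$|r_k(z)|\le C(\delta s_\mu+\delta^2),\qquad s_\mu^2\le C(s_\nu^2+\delta s_\mu+\delta^2).$$

Thus $|r_k(z)|\le C(\delta s_\nu+\delta^2)$. This extends to all $z\in\mathbb X^+$, because $r_k$ and $s_\nu^2$ are $C$-Lipschitz in $z$ by (6).

By (15), the sum $\mathcal R=\sum_{t<k<T}\mathbf E|r_k(Z_k)|$ satisfies

$$\mathcal R\le C\delta\sqrt{T(3+2\mathcal R)}+C\delta^2T.$$

Since $\delta\sqrt T\le1$, it follows that $\mathcal R\le C\delta\sqrt T$. The term $k=t$ is $O(\delta)$, so (18) holds with $\varepsilon=\delta\sqrt T$.

The almost sure statement follows from the Borel–Cantelli lemma. ∎

## III. Infinite-Horizon Discounted Cost

For a stage cost $\ell$ and a discount factor $\alpha\in(0,1)$, let

$$\mathcal T_\eta v(x)=\min_{u\in U(x)}\{\ell(x,u)+\alpha P_\eta v(f(x,u))\}.$$

Denote its fixed point by $V^\eta$. Then $V=V^\mu$ is the true value function, and particle value iteration [3] converges to $\tilde V^N=V^\nu$. Let $\tilde J$ be the true cost of the corresponding stationary feedback law.

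**Corollary 1.** The bounds of Theorem 1 hold for $\|\tilde V^N-V\|$ and $\|\tilde J-V\|$, with $T=\lceil1/(1-\alpha)\rceil$ and $B=\|\ell\|/(1-\alpha)$.

*Proof.* Take $\ell_k=\alpha^k\ell$ for $k<T$, and $\ell_T=\alpha^TV^\eta$. Then $V_k^\eta=\alpha^kV^\eta$, and $5B$ is an admissible cost scale.

With $\eta=\mu$, Theorem 1(a) bounds $\|\mathcal T_\nu^TV-V\|$. The map $\mathcal T_\nu^T$ contracts by $\alpha^T\le1/e$, so

$$\|\tilde V^N-V\|\le2\|\mathcal T_\nu^TV-V\|.\tag{20}$$

With $\eta=\nu$, the terminal cost is random. After rescaling, however, it has the form $\min_u\{\alpha^T\ell+g\circ f\}$ with $g\in\mathcal G$. Use these functions in place of $\ell_T$ in the class $\mathcal F$ of part (b). That proof then bounds $\|\mathcal A^T\tilde V^N-\tilde V^N\|$, where $\mathcal A$ is the evaluation operator of the computed law on the true system. Its fixed point is $\tilde J$, so the same contraction argument bounds $\|\tilde J-\tilde V^N\|$. Combine this with (20). ∎

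## IV. General Densities

Assumption 1 is needed only for the rate. The convergence argument in [3] assumes Lipschitz data on a compact set, and it lets the sample sizes of successive stages tend to infinity one after another. The next result needs no continuity and treats the single, reused sample directly.

**Proposition 2.** Let $\mathbb X$ be a Borel set and let the input set be finite. Let all data be Borel, the costs bounded and nonnegative, and $\mathcal X>0$ on $\mathbb X$. Let $\mathcal W$ be any density for which $P_\mu$ is defined at every $f(x,u)$. Where the denominator of $P_\nu$ vanishes, use equal weights. Then $\tilde V_k^N(x)\to V_k(x)$ almost surely, for every $k$ and $x$.

*Proof.* Scale all values into $[0,1]$. Write $\mathbf E_N$ for the particle average and $\mathbf E$ for integration against $\mathcal X$. Put $e_k=|\tilde V_k^N-V_k|$. Let $q=q_{x,u}$ be the transition density divided by $\mathcal X$. For $\|v\|\le1$,

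$$|P_\nu v(f(x,u))|\le|\mathbf E_N(qv)|+|\mathbf E_Nq-1|.$$

Apply this to $v=\tilde V_{k+1}^N-P_\mu V_{k+1}(f(x,u))$, and truncate $q$ at an integer $K$. With $\tau_x=\sum_{u\in U(x)}(q_{x,u}-K)_+$, we obtain

$$e_k(x)\le K\,\mathbf E_Ne_{k+1}+\epsilon_N(x)+2\,\mathbf E\tau_x+2\,\mathbf E_N\tau_x.\tag{21}$$

Here $\epsilon_N(x)$ is the sum over $u$ of $|(\mathbf E_N-\mathbf E)g|$, for $g=\min\{q,K\}$ and $g=\min\{q,K\}\,(V_{k+1}-P_\mu V_{k+1}(f(x,u)))$.

Hoeffding's inequality and Borel–Cantelli give $\epsilon_N(x)\to0$ almost surely. They also give $\max_{i\le N}\epsilon_N(\xi^i)\to0$: condition on $\xi^i$, whose own contribution is $O(K/N)$.

Suppose that $\mathbf E_Ne_{k+1}\to0$ almost surely, as is true for $k+1=T$. Letting $N\to\infty$ and then $K\to\infty$ in (21) gives $e_k(x)\to0$.

To continue the induction, average (21) over $x=\xi^i$, using $e_k\le1$. The diagonal terms contribute at most $N^{-1}\sum_i\min\{1,2\tau_{\xi^i}(\xi^i)/N\}$. This tends to zero almost surely: replace the inner $N$ by a fixed $N_0$, apply the strong law, and let $N_0\to\infty$.

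The off-diagonal terms form a U-statistic with an integrable kernel, which converges almost surely to its mean [15, Sec. 5.4]. Hence $\limsup_N\mathbf E_Ne_k\le4\,\mathbf E\,\tau_{\xi^1}(\xi^2)$. The right side vanishes as $K\to\infty$, by dominated convergence. ∎

## V. Examples

The first example applies Theorem 1 to a sampled diffusion. The second shows that the rate cannot be improved.

**Example 1.** Fix a convex body $\mathbb X$ and a sampling density bounded away from zero. For $h=1/T$, let

$$x_{k+1}=x_k+hf_0(x_k,u_k)+w_k,\qquad w_k\sim\mathcal N(0,hI),\qquad\ell_k=h\ell.$$

Here $f_0$, $\ell$ and the terminal cost are fixed and bounded, with the measurability, continuity and sign conditions of Assumption 1, and $h\|f_0\|^2\le1$. Then $\sigma=\sqrt h$, $T\kappa^2=\|f_0\|^2$, and $B$ does not depend on $h$.

Apply Theorem 1 with $p=(NT)^{-2}$, which is summable over $N$ and $T$. Almost surely, for all large $N$ and *simultaneously for all such $h$*,

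$$\max_k\|\tilde V_k^N-V_k\|\le C'\frac{(\log N)^2}{\sqrt{Nh^{d/2}}},\qquad\|\tilde J-V_0\|\le C'\frac{(\log N)^{2+d/2}}{\sqrt{Nh^{d/2}}},$$

with $C'$ independent of $N$ and $h$. Indeed, $L\le C\log N$ when $Nh^{d/2}\ge1$, and the bounds are trivial otherwise. A polylogarithmic number of particles per noise volume thus suffices, although the number of stages diverges.

**Example 2.** Let $d\ge2$ and $\mathbb X=[-R,R]^d$, with an integer $R\ge2$. Use standard Gaussian noise and uniform sampling, so that $n=N/\mu(\mathbb X)$. Consider the discounted problem with $\lambda=1-\alpha=R^{-2}$, for which $T=R^2$. With $\iota$ the second coordinate vector, let

$$f(x,u)=x+u\kappa\iota,\qquad u\in\{-1,0,1\},\qquad1/R\le\kappa\le1.$$

Fix a smooth $\psi$ with $\psi'=1$ on $[-1/2,1/2]$ and $\psi'=0$ outside $[-3/4,3/4]$. Put

$$V(x)=\tfrac12+c_0\psi(x_1/R),\qquad b=V-P_\mu V,\qquad\ell=\lambda V+\alpha b.$$

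Where $\psi'(x_1/R)\ne0$, the mean increment of the first coordinate is $O(e^{-cR^2})$. Taylor's formula therefore gives $\|b\|\le Cc_0\lambda$. For a small fixed $c_0$ we get $\lambda/4\le\ell\le\lambda$, so $1/4\le B\le1$.

Since $P_\mu V(z)$ depends only on $z_1$, all inputs are equally good and $V$ is the value function. The particle controller, however, can steer toward favorable sampling errors.

**Proposition 3.** In Example 2, define $L$ with $p=1/N$. There is a constant $C_1$ such that, if $n\ge C_1L^{2d+2}$ and $R\ge C_1L^{d+1}$, then

$$\mathbf E\|\tilde V^N-V\|\ge c\min\Big\{\sqrt{T\kappa^2/n},\ L^{-(d+1)/2}\Big\}.$$

*Proof.* Here $\mathbf E$ refers to the particles. Put

$$e=\tilde V^N-V,\qquad\varepsilon=\|e\|,\qquad r=(P_\nu-P_\mu)V,$$

$$\Theta=P_\nu\tilde V^N-P_\mu V=r+P_\nu e,\qquad g(x)=\Theta(x)-\min_u\Theta(x+u\kappa\iota)\ge0.$$

Subtracting the two Bellman equations gives

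$$e=\alpha(\Theta-g)=\alpha(r+P_\nu e-g).\tag{22}$$

Let $\delta=C\sqrt{L^{d+1}/n}$. By Lemmas 1 and 6, there is an event $\Omega$ of probability at least $1-1/N$ on which $\nu$ is regular and $V,b,\Theta,g$ are $\delta$-resolved. The pathwise estimates below are on $\Omega$. Write $\langle v\rangle=\mu(\mathbb X)^{-1}\int v\,m_\nu\,d\nu$, and note that $\langle P_\nu v\rangle=\langle v\rangle$.

*Step 1: the error bounds the gain $g$.* We have $\langle r\rangle=\langle b\rangle$, so (22) gives

$$\langle g\rangle\le\langle b\rangle+C\lambda\varepsilon.\tag{23}$$

Now $\mu(\mathbb X)\langle b\rangle=n^{-2}\sum_{i,j}b(\xi^i)G(\xi^j-\xi^i)$. The terms with $i\ne j$ have mean zero, because $\int b\,m_\mu\,d\mu=0$. Hence $\mathbf E\langle b\rangle\le C\lambda/n$. Since always $|\langle b\rangle|\le C\lambda N/n$, we also have $\mathbf E[\langle b\rangle1_\Omega]\le C\lambda/n$.

*Step 2: the error bounds the gradient of $\Theta$.* Since $\omega[V]\le C/R$, Lemma 2 gives

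$$|r|+|\nabla r|\le C\delta/R,\qquad r=\operatorname{div}_\nu\Phi+O(\delta\lambda),\qquad|\Phi|\le C\delta G^{1/3}/R.$$

In particular, $\langle b\rangle=\langle r\rangle=O(\delta\lambda)$. Let

$$\mathcal E=\mu(\mathbb X)^{-1}\iint G\,(e(x)-e(y))^2\,d\nu\,d\nu=2\langle e(e-P_\nu e)\rangle.$$

By (22), then antisymmetry, (14) and (23),

$$\mathcal E\le2\langle er\rangle+2\varepsilon\langle g\rangle\le C\delta\sqrt{\mathcal E}/R+C\lambda\varepsilon(\delta+\varepsilon).$$

Thus $\sqrt{\mathcal E}\le C(\delta+\varepsilon)/R$.

For $x\in Q$ and $z\in Q^+$, (6) gives $|\nabla P_\nu e(z)|^2\le C\int G(y-x)(e(y)-e(x))^2\nu(dy)$. Average over $x\in Q$ with respect to $\nu$ and sum over the cells. With $\beta_Q=\sup_{Q^+}|\nabla\Theta|$, Cauchy–Schwarz yields

$$\beta:=\mu(\mathbb X)^{-1}\sum_Q\beta_Q\le C(\delta+\varepsilon)/R.\tag{24}$$

*Step 3: the gain bounds the variation of $r$ along $\iota$.* Define

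$$Dv(x)=\frac{v(x+\kappa\iota)-v(x)}{\kappa},\qquad[v]=\mu(\mathbb X)^{-1}\int_{\mathbb X/4}|Dv|\,d\mu.$$

By (22),

$$r=\Theta-\alpha P_\mu\Theta-\alpha(P_\nu-P_\mu)\Theta+\alpha P_\nu g.$$

Each of the four terms has $[\,\cdot\,]\le C\langle g\rangle/\kappa+C\delta(\beta+\lambda)$, as follows.

- On $\mathbb X/2$ we have $\kappa|D\Theta(x)|\le g(x)+g(x+\kappa\iota)$. Since $g$ is resolved and $\sup_Qg\le\kappa\beta_Q$, we have $\int g\,d\mu\le\int g\,d\nu+\delta\sum_Q(\kappa\beta_Q+T^{-2})$. This bounds the first term, even with the integral extended to $\mathbb X/2$.
- Within distance $1$ of $\mathbb X/4$, the function $P_\mu\Theta$ differs by $O(e^{-cR^2})$ from the convolution of $\Theta$ with $\mathcal W1_{\{|w|\le R/8\}}$. Convolution commutes with $D$, and $e^{-cR^2}/\kappa\le C\delta\lambda$. The previous bound therefore covers the second term.
- The mean value theorem gives $\omega[\Theta](x)\le T^{-2}+C\sum_Qe^{-c|x-x_Q|}\beta_Q$. By (10), the third term contributes at most $C\delta(\beta+\lambda)$.
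- By (6), $[P_\nu g]\le C\langle g\rangle$.

Put $A=m_\nu r$. Within distance $1$ of $\mathbb X/4$, we have $|\nabla m_\nu|\le C\delta+|\nabla m_\mu|\le C\delta$. So $[A]\le C[r]+C\delta^2/R$. Steps 1 and 2 now give

$$\mathbf E\big([A]1_\Omega\big)\le\frac{C\lambda}{\kappa}\Big(\mathbf E\varepsilon+\frac1n\Big)+\frac{C\delta}{R}\Big(\mathbf E\varepsilon+\delta+\frac1R\Big).\tag{25}$$

*Step 4: this variation is not small.* For $x\in\mathbb X/4$, we have $DA(x)=n^{-1}\sum_jq(\xi^j)$, where

$$q(y)=\frac{G(y-x-\kappa\iota)-G(y-x)}{\kappa}\,\big(V(y)-P_\mu V(x)\big).$$

Here $\int q\,d\mu=0$ and $|q(y)|\le CG(y-x)^{1/2}/R$. On the box $y-x\in[1,2]^d$, the first factor is at least $c$, and the second is affine in $y_1$ with slope $c_0/R$. Hence $\int q^2d\mu\ge c/R^2$.

Thus $Y=DA(x)$ is a sum of independent centered variables with

$$\frac{c}{nR^2}\le\mathbf EY^2\le\frac{C}{nR^2},\qquad\mathbf EY^4\le\frac{C}{(nR^2)^2}.$$

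Hölder's inequality gives $\mathbf E|Y|\ge(\mathbf EY^2)^{3/2}(\mathbf EY^4)^{-1/2}\ge c/(R\sqrt n)$. The complement of $\Omega$ contributes at most $C/(R\sqrt{nN})$. So the left side of (25) is at least $c/(R\sqrt n)$.

For large $C_1$, the terms of (25) without $\mathbf E\varepsilon$ total at most half of this. Multiplying by $R\sqrt n$ leaves

$$c\le C\Big(\frac{\sqrt n}{\kappa R}+L^{(d+1)/2}\Big)\mathbf E\varepsilon.$$

Since $\kappa R=\sqrt{T\kappa^2}$, the claim follows. ∎

By (20), the lower bound also holds for a finite horizon. For $\kappa=1/R$, dividing lengths by $R$ turns Example 2 into a sampled diffusion on $[-1,1]^d$ with $h=R^{-2}$. The order $(Nh^{d/2})^{-1/2}$ is therefore sharp for sampled diffusions, up to logarithms.

## VI. Conclusion

Under Assumption 1, the horizon enters the relative error of particle DP only through $T\min\{\kappa^2,1\}$ and logarithms. Almost sure convergence is consequently uniform in the time step, down to a polylogarithmic number of particles per noise volume. For Gaussian noise the same is true of the closed-loop cost.

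The lower bound concerns this algorithm, for $d\ge2$ and $T\kappa^2\ge1$, and the powers of the logarithms are not claimed to be optimal. The curse of dimensionality remains, through the factor $\sigma^d$ in $n$. Input-dependent noise, and the estimation of probabilistic constraints from the particles as in [3], are not covered.
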